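\documentclass[journal]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\Qb}{{\mathbb{Q}}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\leT}{\leq_{\mathrm T}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dec}{{\mathfrak{dec}}}
\begin{document}

\title{A dichotomy for oracles that estimate an ergodic process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takahashi showed that the distribution of some binary ergodic process cannot be estimated to prescribed accuracy from one sample path by any algorithm, even with positive probability.
We determine which sets of integers such an estimation problem can force its estimators to compute.
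They are exactly the sets computable from the halting problem, and a single zero-entropy process forces all of them.
This follows from a dichotomy.
If an ergodic process is dominated by a multiple of the a priori semimeasure, then every oracle that estimates it computes its distribution without data.
Every other ergodic process is estimated, with any prescribed confidence, by an oracle that computes no member of a given countable family of noncomputable sets.
We also characterize the ergodic processes that cannot be estimated without computing a convergence rate, and prove a Posner--Robinson theorem for ergodic measures.
\end{abstract}

\section{Introduction}\label{sec-intro}
Suppose that we observe one sample path \(X_1,X_2,\ldots\) of a binary stationary ergodic process with law \(P\).
We want to announce each block probability with a requested accuracy, after finitely many observations and without later corrections.
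This paper asks what noncomputable information a procedure must contain in order to do so for a given \(P\).

We use the setting of Takahashi \cite{takahashi}.
Write \(\Nb=\{1,2,\ldots\}\), \(S=\{0,1\}^*\), and \(\Omega=\{0,1\}^\Nb\).
For a measure \(\lambda\) on \(\Omega\) and \(x\in S\), \(\lambda(x)\) is the measure of the set of sequences that begin with \(x\).
An {\it estimator} is a partial function \(f:S\times\Nb\times S\to\Qb\) such that a value \(f(x,k,y)\), once defined, stays the same when \(y\) is extended.
For \(\omega\in\Omega\), \(f(x,k,\omega)\) denotes the value, if any, taken on the prefixes of \(\omega\).
The {\it success probability} of \(f\) for \(P\) is
\begin{equation}\label{success}
\begin{aligned}
P(\omega\mid \forall x,k\ &f(x,k,\omega)\text{ is defined and}\\
&|f(x,k,\omega)-P(x)|<1/k),
\end{aligned}
\end{equation}
and \(f\) {\it estimates} \(P\) if (\ref{success}) is positive.
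The main theorem of \cite{takahashi} says that for each countable family of estimators, some zero-entropy ergodic process is estimated by no member of the family.

An oracle \(A\) {\it estimates} \(P\) if some partial \(A\)-computable estimator does.
It estimates \(P\) {\it with prescribed confidence} if there are uniformly \(A\)-computable estimators \(f_j\) with success probability at least \(1-2^{-j}\).
It {\it computes} \(P\) if from \(x\) and \(k\) alone it finds a rational within \(1/k\) of \(P(x)\).
We write \(\leT\) for Turing reducibility, \(\oplus\) for the join, \(A'\) for the jump of \(A\), \(\emptyset'\) for the halting problem, and c.e.\ for computably enumerable; see \cite{DH}.

Takahashi's theorem shows that estimation may need an oracle.
The following lower bound says what the oracle may have to compute.

\begin{theorem}\label{th-1}
For every c.e.\ set \(W\) there is a zero-entropy ergodic \(P\) such that, for all oracles \(A\),
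\[
A\text{ estimates }P\iff W\leT A.
\]
\end{theorem}

No single oracle estimates all ergodic processes, by \cite{takahashi}.
One might therefore expect that more complicated processes force their estimators to compute \(\emptyset''\), \(\emptyset'''\), and so on.
Our main result shows that this never happens.

A {\it semimeasure} is a function \(m:S\to[0,1]\) with \(m(x)\geq m(x0)+m(x1)\).
It is {\it lower semicomputable} if \(\{(x,q)\in S\times\Qb\mid q<m(x)\}\) is c.e.
We call \(P\) {\it simulable} if there are a lower semicomputable semimeasure \(m\) and \(c>0\) with
\begin{equation}\label{simulable}
\forall x\in S\quad m(x)\geq cP(x).
\end{equation}
Equivalently, (\ref{simulable}) holds for Levin's a priori semimeasure \cite{ZL}.
It means that the output law of some coin-tossing machine is at least \(cP\).

\begin{theorem}\label{th-2}
Let \(P\) be ergodic.

(a) If \(P\) is simulable, then \(\emptyset'\) computes \(P\), and an oracle estimates \(P\) if and only if it computes \(P\).

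(b) If \(P\) is not simulable, then for any noncomputable sets \(B_1,B_2,\ldots\) there is an oracle that estimates \(P\) with prescribed confidence and computes neither \(P\) nor any \(B_i\).
\end{theorem}

\begin{corollary}\label{cor-1}
Let \(B\subseteq\Nb\).
There is an ergodic \(P\) such that every oracle estimating \(P\) computes \(B\) if and only if \(B\leT\emptyset'\).
\end{corollary}

Thus Theorem~\ref{th-1} with \(W=\emptyset'\) is the strongest possible bound of its kind.
In case (a) the data are of no use.
In case (b), which covers all but countably many ergodic processes, no particular noncomputable set is needed.
Indeed, given one oracle \(A\) that estimates \(P\), we may let the \(B_i\) include all noncomputable sets below \(A\).
We obtain a second estimating oracle that has only the computable sets in common with \(A\).
Some oracle may still be needed in case (b), as one sees by applying Takahashi's theorem to the \(\emptyset'\)-computable estimators.

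Let \(\hat P_n(x)\) be the number of occurrences of \(x\) in \(X_1\cdots X_n\) divided by \(n\), with value \(1\) for the empty string.
A {\it convergence rate} of \(P\) is a rational-valued function \(r\) such that, for all \(n,k,x\),
\begin{equation}\label{rate}
\begin{gathered}
P(|\hat P_n(x)-P(x)|\geq1/k)<r(n,k,x),\\
\lim_{n}r(n,k,x)=0.
\end{gathered}
\end{equation}
An oracle that computes a rate estimates \(P\).
The second theorem of \cite{takahashi} gives examples in which the converse fails.
We find all processes for which it fails.

\begin{corollary}\label{cor-2}
Let \(P\) be ergodic.
Every oracle that estimates \(P\) computes a convergence rate of \(P\) if and only if \(P\) is simulable or has a computable convergence rate.
\end{corollary}

Rates can force every hyperarithmetic set (Remark~\ref{rem-hyp}), so the limit \(\emptyset'\) in Corollary~\ref{cor-1} does not come from a limit on rates.

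Posner and Robinson \cite{PR} proved that for each noncomputable sequence \(\omega\) there is a \(G\) with \(G'\leT G\oplus\omega\).
Our construction also decides when one \(G\) serves for almost all sample paths.

\begin{theorem}\label{th-3}
An ergodic \(P\) is not simulable if and only if there is an oracle \(G\) with \(G'\leT G\oplus\omega\) for \(P\)-almost every \(\omega\).
In that case, for any \(Z\) that computes both \(\emptyset'\) and \(P\), we can choose \(G\) so that in addition \(G'\leT Z\) and \(G\) estimates \(P\) with prescribed confidence.
\end{theorem}

Finally, the proof of Theorem~\ref{th-1} extends Takahashi's theorem beyond countable families.
Let \(\dec\) be the least cardinal such that, for every Baire class one \(g:[0,1]\to[0,1]\), the interval is a union of at most \(\dec\) sets on each of which the restriction of \(g\) is continuous.
Let \(\mathfrak d\) be the least size of a family in \(\Nb^\Nb\) that contains a pointwise upper bound of every function, and let \(\mathrm{cov}\) be the least number of meager sets that cover the line.
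It is known that \(\aleph_1\leq\mathrm{cov}\leq\dec\leq\mathfrak d\) \cite{CMPS}, and that \(\mathrm{cov}<\dec\) is consistent \cite{steprans}.

\begin{theorem}\label{th-4}
For every family of fewer than \(\dec\) estimators, some zero-entropy ergodic process is estimated by no member of the family.
There is a family of at most \(\mathfrak d\) estimators such that every ergodic process is estimated by some member.
\end{theorem}

Martin's axiom gives \(\mathrm{cov}=2^{\aleph_0}\), whereas \(\mathfrak d<2^{\aleph_0}\) in the random real model \cite{blass}.
Hence the statement obtained from Takahashi's theorem by allowing all families of size less than \(2^{\aleph_0}\) is independent of ZFC.
We do not know the exact number of estimators needed when \(\dec<\mathfrak d\).

\begin{remark}\label{rem-earlier}
V'yugin \cite{vyugin} and Avigad, Gerhardy, and Towsner \cite{AGT} coded halting information into the ergodic averages of computable nonergodic systems.
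Hoyrup \cite{hoyrup} constructed two noncomputable ergodic measures whose average is computable.
These are simulable, so they belong to case (a).
A result of Weiss reported in \cite{takahashi2} gives a strong form of failure for countably many weakly universally consistent estimators of \(P(1)\).
Barmpalias and Stephan \cite{BS} showed that the oracles which identify all computable measures in the limit are the high ones; in that problem a guess may be revised.
These results do not bound the information that the estimators of one process have in common.

Theorems~\ref{th-1} and \ref{th-2}(a) use familiar tools: cutting and stacking as in \cite{shields,takahashi}, and the majority vote of de~Leeuw et~al.\ \cite{leeuw} and Sacks \cite{sacks}.
The main new part is the construction for Theorems~\ref{th-2}(b) and \ref{th-3}.
It is modeled on Kumabe--Slaman forcing \cite{SS}, in which a finite table of computations is extended while finitely many sequences are protected from new computations.
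We protect stationary measures instead, by limiting the cost of new computations under them.
Lemma~\ref{lem-singular} shows that the protected measures can be chosen singular to \(P\) whenever \(P\) is not simulable.
\end{remark}

\section{Semimeasures and Stationary Measures}\label{sec-tools}
For ergodic \(P\), let
\[
\Omega_P:=\{\omega\mid\forall x\ \lim_n\hat P_n(x)=P(x)\text{ along }\omega\}.
\]
Then \(P(\Omega_P)=1\).
If \(\lambda\) is stationary, then \(\lambda(x)=\lim_n\int\hat P_n(x)\,d\lambda\), so Fatou's lemma gives
\begin{equation}\label{atom}
\forall x\quad\lambda(x)\geq\lambda(\Omega_P)P(x).
\end{equation}

We use the following theorem of Levin \cite{ZL}, see also \cite{DH}.
If \(m\) is a lower semicomputable semimeasure with value \(1\) on the empty string, then some machine that tosses a fair coin and prints bits one after another has output beginning with \(x\) with probability \(m(x)\), for every \(x\).
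The theorem holds relative to any oracle.

\begin{lemma}\label{lem-vote}
Suppose that (\ref{simulable}) holds with a semimeasure \(m\) that is lower semicomputable relative to \(Z\).

(i) Let \(\alpha_1,\alpha_2,\ldots\) be reals.
Suppose that, for all \(\omega\) in a set of positive \(P\)-probability, a fixed machine \(\Psi\) with oracle \(A\oplus\omega\) returns on each input \((i,k)\) a rational at distance less than \(1/k\) from \(\alpha_i\).
Then \(A\oplus Z\) computes the \(\alpha_i\) uniformly.

(ii) If \(P\) is ergodic and \(Z=\emptyset\), then \(\emptyset'\) computes \(P\).
\end{lemma}
Proof)
Raise the value of \(m\) on the empty string to \(1\) and take Levin's machine.
The probability that its output is infinite and begins with \(x\) is
\[
\lim_n\sum_{|y|=n}m(xy)\geq cP(x).
\]
Hence, for a Borel set \(E\subseteq\Omega\) with \(P(E)>0\), the output lies in \(E\) with positive probability.
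By the Lebesgue density theorem, fixing finitely many initial tosses gives a \(Z\)-computable machine \(\Gamma\) whose output lies in \(E\) with probability greater than \(9/10\).

(i) Let \(E\) be the set of \(\omega\) on which \(\Psi\) behaves as stated.
Given \((i,k)\), run \(\Psi\) on the outputs of \(\Gamma\).
Search for a rational \(q\) and a finite union of cylinders of coin tosses, of probability greater than \(1/2\), on which \(\Psi\) halts with values at distance less than \(1/k\) from \(q\).
The search ends, because finitely many cylinders with correct answers have total probability greater than \(1/2\), and \(q\) may be arbitrarily close to \(\alpha_i\).
The union that is found contains a sequence of tosses with output in \(E\).
Thus \(|q-\alpha_i|<2/k\).

(ii) Let \(E=\Omega_P\).
For each \(n\), find a finite union \(R_n\) of cylinders of tosses, of probability greater than \(4/5\), on each of which \(\Gamma\) has printed at least \(n\) bits.
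Let \(q_n(x)\) be the least median of \(\hat P_n(x)\), evaluated on the output, conditionally on \(R_n\).
Fix \(x\) and \(\epsilon>0\).
For all large \(n\), with probability greater than \(4/5\) the output is infinite and satisfies \(|\hat P_n(x)-P(x)|<\epsilon\).
This event occupies more than half of \(R_n\), so \(|q_n(x)-P(x)|<\epsilon\).
Therefore the computable sequence \(q_n(x)\) converges to \(P(x)\).
Using \(\emptyset'\), find \(n\) such that \(|q_t(x)-q_n(x)|\leq1/(2k)\) for all \(t\geq n\), and return \(q_n(x)\).
\qed

Let \(\M\) be the set of stationary probability measures on \(\Omega\).
We regard it as the compact convex subset of \([0,1]^S\) on which the empty string has value \(1\) and
\[
\lambda(x)=\lambda(x0)+\lambda(x1)=\lambda(0x)+\lambda(1x).
\]
A {\it linear class} is a subset of \(\M\) defined by a c.e.\ list of inequalities \(\sum_{i=1}^nq_i\lambda(x_i)\geq q\) with rational \(q_i,q\).
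By compactness, a linear class is empty if and only if finitely many of its inequalities and of the equations for \(\M\) have no common solution in \([0,1]^S\).
Solvability of a finite rational linear system is decidable.
Consequently {\it emptiness of a linear class is a c.e.\ property of its index}.

Taking an infimum over an effectively compact class of measures is a standard device in algorithmic randomness \cite{BGHRS}.
Together with (\ref{atom}) it gives the following basis theorem.

\begin{lemma}\label{lem-singular}
Let \(P_1,P_2,\ldots\) be ergodic and not simulable.
Every nonempty linear class \(K\) contains a \(\lambda\) with \(\lambda(\Omega_{P_j})=0\) for all \(j\).
If \(Z\) computes \(\emptyset'\) and computes the \(P_j\) uniformly, then \(Z\) computes such a \(\lambda\) from an index of \(K\).
\end{lemma}
Proof)
Let \(m(x):=\min_{\lambda\in K}\lambda(x)\).
The minimum of a sum is at least the sum of the minima, so \(m\) is a semimeasure.
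It is lower semicomputable, because \(m(x)>q\) if and only if the linear class \(K\cap\{\lambda\mid\lambda(x)\leq q\}\) is empty.
Let \(j,l\in\Nb\).
Since \(P_j\) is not simulable, there are \(x\in S\) and \(q\in\Qb\) with
\[
m(x)\leq q<P_j(x)/l.
\]
Then \(K\cap\{\lambda\mid\lambda(x)\leq q\}\) is a nonempty linear class, and none of its members satisfies \(\lambda\geq P_j/l\).

Replace \(K\) by this class and repeat, treating all pairs \((j,l)\) in turn.
The resulting decreasing sequence of compact sets has a common point \(\lambda\).
By (\ref{atom}), \(\lambda(\Omega_{P_j})<1/l\) for all \(j\) and \(l\).

For the last claim, \(Z\) finds \(x\) and \(q\) at each step, since it decides emptiness and enumerates the true inequalities \(q<P_j(x)/l\).
Insert, for each \((x,k)\), a step that confines \(\lambda(x)\) to a closed rational interval of length less than \(1/k\) and keeps the class nonempty.
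Then the common point is unique and \(Z\) computes it.
\qed

\section{Proof of Theorem~\ref{th-1}}\label{sec-example}
For later use we start from an arbitrary set \(W\subseteq\Nb\) and an {\it enumeration} \(Z=(W_s)_{s\geq0}\) of it.
By this we mean a nondecreasing sequence of sets \(W_s\subseteq\{n\in\Nb\mid2n\leq s\}\) whose union is \(W\).
Put
\[
\ell_s:=1+\sum_{n\in W_s}4^{-n},\qquad\ell:=\lim_s\ell_s\leq4/3.
\]
The numbers \(d_s:=2^{s+1}(\ell_{s+1}-\ell_s)\) are nonnegative integers.
Define strings
\begin{equation}\label{words}
b_0:=1,\qquad b_{s+1}:=b_s\,b_s\,0^{d_s},
\end{equation}
so that \(|b_s|=2^s\ell_s\).

We realize (\ref{words}) by cutting and stacking on \([0,\ell)\).
Label \([0,1)\) by \(1\) and the rest by \(0\).
Column \(0\) is the interval \([0,1)\).
To obtain column \(s+1\), cut column \(s\) into two halves and put the right half on the left half.
Then add on top \(d_s\) intervals of length \(2^{-(s+1)}\) that partition \([\ell_s,\ell_{s+1})\).
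Column \(s\) has width \(2^{-s}\) and support \([0,\ell_s)\), and its labels spell \(b_s\).
The map that sends each level to the next one is defined almost everywhere and preserves Lebesgue measure.
It is ergodic, because there is one column at each stage, the widths tend to zero, and the supports exhaust the space \cite[Section~II]{takahashi}.
Let \(P\) be the law of the sequence of labels along the orbit of a uniformly distributed point.

The lowest \(2^{s-1}\) levels of column \(s\geq1\) have total probability \(1/(2\ell)\geq3/8\).
For a point in these levels, the first \(2^{s-1}\) labels form a string of probability at least \(2^{-s}/\ell\).
By the Shannon--McMillan--Breiman theorem, \(P\) has entropy zero.

For nonempty \(x\), let \(N_s(x)\) be the number of occurrences of \(x\) in \(b_s\).
Outside its top \(|x|\) levels, column \(s\) determines the first \(|x|\) labels of each of its points.
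Hence
\begin{equation}\label{approx}
0\leq\ell P(x)-2^{-s}N_s(x)\leq2^{-s}|x|+\ell-\ell_s.
\end{equation}
So \(\ell P(x)=\sup_s2^{-s}N_s(x)\), and also \(\ell=\sup_s\ell_s\).
It follows that \(m:=\ell P/2\) is a semimeasure that is lower semicomputable relative to \(Z\), and \(m\geq P/2\).

We have \(P(1)=1/\ell\), and \(\ell\) computes \(W\).
Indeed, once \(W\) is known below \(n\), the remaining part of the sum defining \(\ell\) is at least \(4^{-n}\) if \(n\in W\) and at most \(4^{-n}/3\) otherwise.
Lemma~\ref{lem-vote}(i) now gives
\begin{equation}\label{lower}
A\text{ estimates }P\ \Rightarrow\ W\leT A\oplus Z.
\end{equation}
Note that only the estimates of \(P(1)\) were used.
Conversely, \(W\) computes \(\ell\), so \(W\oplus Z\) computes \(P\) by (\ref{approx}).
For a c.e.\ set \(W\) we can take \(Z\) computable, and the theorem follows.
\qed

\section{Proof of Theorems~\ref{th-2} and \ref{th-3}}\label{sec-main}
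\subsection{Construction of the oracle}
We treat sets, distributions, and rates together.
A {\it task} is a sequence \(C=(C_n)_{n\in\Nb}\) of subsets of \(\Nb\); other finite objects are coded by natural numbers.
An oracle {\it solves} \(C\) if it computes a function \(g\) with \(g(n)\in C_n\) for all \(n\).
The task is {\it easy} if some algorithm without oracle, given \(n\) and a rational \(\delta>0\), returns a nonempty finite list in which the proportion of terms outside \(C_n\) is at most \(\delta\).

\begin{lemma}\label{lem-main}
Let \(P_1,P_2,\ldots\) be ergodic and not simulable, with repetitions allowed.
Let \(\T\) be a countable family of tasks, none of them easy.
There is an oracle \(G\) with the following properties.

(i) There are uniformly \(G\)-computable estimators \(f_j\) such that \(f_j\) has success probability at least \(1-2^{-j}\) for \(P_j\).

(ii) For each \(j\), \(G'\leT G\oplus\omega\) for \(P_j\)-almost every \(\omega\).

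(iii) \(G\) solves no task in \(\T\).

If \(\T\) is empty, and \(Z\) computes \(\emptyset'\) and computes the \(P_j\) uniformly, then we can also arrange that \(G'\leT Z\).
\end{lemma}

The oracle will be a list of instructions for answering questions from the sample.
Incorrect instructions are put into the list to defeat machines that try to extract information from it.
They do little harm to estimation, because a sample path is unlikely to trigger them.

A {\it question} is either a pair \((x,k)\in S\times\Nb\) or a number \(e\in\Nb\).
An {\it entry} is a tuple \((j,i,v,y)\), where \(j\in\Nb\), \(i\) is a question, \(v\in\Qb\), and \(y\in S\).
It tells the \(j\)th procedure to answer \(v\) to question \(i\) if the sample begins with \(y\).
A {\it table} is a finite sequence of entries.
For a table \(\tau\) and a finite measure \(\lambda\), let
\[
\cost(\tau,\lambda):=\sum_{(j,i,v,y)\text{ in }\tau}4^j\lambda(y).
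\]
For a c.e.\ set \(V\) of tables and a rational \(\epsilon>0\), consider the linear class
\[
K(V,\epsilon):=\{\lambda\in\M\mid\forall\tau\in V\ \cost(\tau,\lambda)\geq\epsilon\}.
\]

\begin{lemma}\label{lem-minimax}
If \(K(V,\epsilon)\) is empty, then from \(\epsilon\) and an index of \(V\) one can compute \(L\geq1\) and \(\tau^1,\ldots,\tau^L\in V\), not necessarily distinct, such that
\begin{equation}\label{average}
\forall\lambda\in\M\quad\frac1L\sum_{t=1}^L\cost(\tau^t,\lambda)<\epsilon.
\end{equation}
\end{lemma}
Proof)
This is the usual minimax argument.
By compactness there is a finite \(V_0\subseteq V\), necessarily nonempty, with \(K(V_0,\epsilon)=\emptyset\).
The image \(H\) of \(\M\) under \(\lambda\mapsto(\cost(\tau,\lambda))_{\tau\in V_0}\) is compact, convex, and disjoint from the closed convex set \(O:=[\epsilon,\infty)^{V_0}\).
So there is a vector \(p\neq0\) with
\[
\max_{u\in H}p\cdot u<\inf_{u\in O}p\cdot u.
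\]
The right side is finite, so \(p\) has no negative coordinate.
Normalize \(p\) to a probability vector; then the right side equals \(\epsilon\).
Since \(H\) is bounded, the strict inequality persists for a nearby rational probability vector.
Listing each \(\tau\in V_0\) with multiplicity proportional to its weight gives (\ref{average}).
Finally, (\ref{average}) says that a certain linear class is empty, so a suitable list can be found by search.
\qed

Proof of Lemma~\ref{lem-main})
The oracle \(G\) is an infinite sequence of entries.
Let \(\Phi_e\) be the \(e\)th oracle machine, so that \(G'=\{e\mid\Phi_e^G(e)\text{ halts}\}\).
For a table \(\sigma\), we say that \(\Phi_e^\sigma(n)\) halts if the computation halts without asking for an entry beyond the end of \(\sigma\).

Fix rationals \(a_j(x,k)\) with \(|a_j(x,k)-P_j(x)|<1/k\).
Let \(a_j(e)\) be \(1\) if \(e\in G'\) and \(0\) otherwise; this value will be settled before it is used.
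An entry \((j,i,v,y)\) is {\it correct} if \(v=a_j(i)\).
Put
\[
\nu:=\sum_{j\geq1}2^{-j}P_j\in\M.
\]

There are three kinds of requirements:
\begin{itemize}
\item \(J_e\): settle whether \(e\in G'\);
\item \(N_{C,e}\), for \(C\in\T\): \(\Phi_e^G\) is not a solution of \(C\);
\item \(E_{j,i,l}\), for \(l\in\Nb\): with \(P_j\)-probability greater than \(1-1/l\), the sample begins with \(y\) for some entry \((j,i,v,y)\) of \(G\).
\end{itemize}
Arrange them in a sequence in which \(J_e\) precedes every \(E_{j,e,l}\).
If \(\T\) is empty, take the sequence computable.

Stage \(0\): Let \(\sigma_0\) be the empty table and \(\mu_0\) the zero measure.

Stage \(s\geq1\): We meet the \(s\)th requirement by choosing a table \(\tau_s\) and a measure \(\mu_s\geq\mu_{s-1}\), and we put \(\sigma_s:=\sigma_{s-1}\tau_s\).
In the end \(G:=\tau_1\tau_2\cdots\).
Each \(\mu_s\) is a finite combination of members of \(\M\) with nonnegative rational coefficients.
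We maintain
\begin{gather}
\forall j\quad\mu_s(\Omega_{P_j})=0,\label{inv-1}\\
\cost(\tau_s,\mu_{s-1})\leq2^{-s},\label{inv-2}\\
\cost(\tau_s,\nu)\leq2^{-s}\text{ or all entries of }\tau_s\text{ are correct}.\label{inv-3}
\end{gather}
Write \(\sigma:=\sigma_{s-1}\) and \(\beta:=1+\mu_{s-1}(\Omega)\).
Then \(\beta\) is rational and \((\nu+\mu_{s-1})/\beta\in\M\).
Call \(\tau\) {\it cheap} if \(\cost(\tau,\nu+\mu_{s-1})<2^{-s}\).
A cheap \(\tau_s\) satisfies (\ref{inv-2}) and (\ref{inv-3}).

We put \(\mu_s:=\mu_{s-1}\) except in the following operation, which is available when \(K(V,\epsilon)\neq\emptyset\).
To {\it block} \(V\), take \(\lambda\in K(V,\epsilon)\) from Lemma~\ref{lem-singular}, let \(\tau_s\) be empty, and put
\[
\mu_s:=\mu_{s-1}+\lambda/\epsilon.
\]
This preserves (\ref{inv-1})--(\ref{inv-3}).
If \(\sigma\tau\) is an initial segment of \(G\), then (\ref{inv-2}) at the later stages gives
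\[
\cost(\tau,\lambda)/\epsilon\leq\sum_{t>s}\cost(\tau_t,\mu_{t-1})\leq2^{-s}<1,
\]
so \(\tau\notin V\).
Thus blocking ensures that \(G\) does not begin with \(\sigma\tau\) for any \(\tau\in V\).

{\it Requirement \(J_e\).}
Let \(V:=\{\tau\mid\Phi_e^{\sigma\tau}(e)\text{ halts}\}\) and \(\epsilon:=2^{-s}/\beta\).
If \(K(V,\epsilon)\neq\emptyset\), block \(V\); then \(e\notin G'\).
Otherwise \((\nu+\mu_{s-1})/\beta\notin K(V,\epsilon)\), so \(V\) contains a cheap table.
Take it as \(\tau_s\); then \(e\in G'\).

{\it Requirement \(N_{C,e}\).}
Let \(V_n:=\{\tau\mid\Phi_e^{\sigma\tau}(n)\text{ halts}\}\).
If \(K(V_n,\epsilon)\neq\emptyset\) for some \(n\) and some rational \(\epsilon>0\), block this \(V_n\).
Then \(\Phi_e^G(n)\) does not halt.

Suppose that all these classes are empty.
We claim that there are \(n\) and a cheap \(\tau\in V_n\) with \(\Phi_e^{\sigma\tau}(n)\notin C_n\).
Assume not, and consider the following algorithm.
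Given \(n\) and \(\delta\), apply Lemma~\ref{lem-minimax} to \(V_n\) and \(\epsilon=\delta2^{-s}/\beta\), and return
\[
\Phi_e^{\sigma\tau^1}(n),\ldots,\Phi_e^{\sigma\tau^L}(n).
\]
The algorithm uses only the finite data \(e,s,\sigma,\beta\), and has no access to \(\nu\) or \(\mu_{s-1}\).
Still, (\ref{average}) holds for \((\nu+\mu_{s-1})/\beta\), so the average of \(\cost(\tau^t,\nu+\mu_{s-1})\) is less than \(\delta2^{-s}\).
Hence the proportion of tables \(\tau^t\) that are not cheap is at most \(\delta\).
By assumption the cheap ones give values in \(C_n\).
So \(C\) is easy, a contradiction.
This proves the claim.
Take the table it provides as \(\tau_s\); then \(\Phi_e^G(n)\notin C_n\).

{\it Requirement \(E_{j,i,l}\).}
Approximate \(\Omega_{P_j}\) by a finite union of cylinders with respect to the measure \(P_j+\mu_{s-1}\).
By (\ref{inv-1}) we obtain a set \(U\) of strings of equal length with
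\begin{equation}\label{test}
\sum_{y\in U}P_j(y)>1-\frac1l,\qquad4^j\sum_{y\in U}\mu_{s-1}(y)<2^{-s}.
\end{equation}
Let \(\tau_s\) consist of the correct entries \((j,i,a_j(i),y)\), \(y\in U\).
Then (\ref{inv-2}) and (\ref{inv-3}) hold.

This completes the construction.
The sequence \(G\) is infinite because every \(U\) is nonempty, and the requirements \(N_{C,e}\) give (iii).

The \(j\)th procedure answers question \(i\) from a sample \(z\in S\) as follows.
It looks for the least \(n\leq|z|\) such that one of the first \(n\) entries of \(G\) has the form \((j,i,v,y)\) with \(y\) a prefix of \(z_1\cdots z_n\).
If there is such an \(n\), it returns the value \(v\) of the first such entry.
The answer does not change when \(z\) is extended.
Restricting to the questions \((x,k)\) therefore gives uniformly \(G\)-computable estimators \(f_j\).

By the requirements \(E_{j,i,l}\), the \(j\)th procedure answers every question \(P_j\)-almost surely.
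Let \(\sum^{(j)}\) denote summation over the incorrect entries \((j,i,v,y)\) of \(G\) with first coordinate \(j\).
From \(P_j\leq2^j\nu\) and (\ref{inv-3}),
\begin{equation}\label{error}
\begin{aligned}
{\sum}^{(j)}P_j(y)&\leq2^{-j}{\sum}^{(j)}4^j\nu(y)\\
&\leq2^{-j}\sum_{s\geq1}2^{-s}=2^{-j}.
\end{aligned}
\end{equation}
So with \(P_j\)-probability at least \(1-2^{-j}\) the sample triggers none of these entries, which proves (i).
By (\ref{error}) and the Borel--Cantelli lemma, almost every \(\omega\) triggers only finitely many of them.
The answers to the questions \(e\) then give \(G'\) up to finitely many errors, which proves (ii).

For the last claim, let \(Z\) supply the values \(a_j(x,k)\).
It computes \(\nu\) and decides whether \(K(V,\epsilon)\) is empty.
By Lemma~\ref{lem-singular} it computes the blocking measures, and hence the \(\mu_s\), uniformly.
Cheapness and (\ref{test}) are strict inequalities between \(Z\)-computable reals, so \(Z\) finds the required tables by search.
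Thus \(Z\) carries out the construction and reads off at \(J_e\) whether \(e\in G'\).
\qed

\subsection{Proofs}
Proof of Theorem~\ref{th-2})
Part (a) is Lemma~\ref{lem-vote}, together with the fact that an oracle computing \(P\) can ignore the sample.

For (b), computing \(B_i\) is the task whose \(n\)th set contains only the \(n\)th bit of \(B_i\).
If it were easy, a majority vote in the list for \(\delta=1/3\) would compute \(B_i\).
Computing \(P\) is the task with sets \(\{q\in\Qb\mid|q-P(x)|<1/k\}\).
If it were easy, a median of the list for \(\delta=1/3\) would compute \(P\), and (\ref{simulable}) would hold with \(m=P\).
So none of these tasks is easy.
Apply Lemma~\ref{lem-main} to them, with \(P_j=P\) for all \(j\).
\qed

Proof of Corollary~\ref{cor-1})
If \(B\leT\emptyset'\), use Theorem~\ref{th-1} with \(W=\emptyset'\).
Otherwise let \(P\) be any ergodic process.
If \(P\) is simulable, then \(\emptyset'\) estimates \(P\) and does not compute \(B\).
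If it is not, apply Theorem~\ref{th-2}(b).
\qed

Proof of Corollary~\ref{cor-2})
Let \(I_t\) be the indicator that \(x\) occurs at position \(t\), and put
\begin{gather*}
D_n(x):=\int\Bigl|\sum_{t=1}^n(I_t-P(x))\Bigr|\,dP,\\
C_{x,l}:=\{N\in\Nb\mid\forall n\geq N\ \ D_n(x)/n\leq1/l\}.
\end{gather*}
These sets are closed upward, and they are nonempty by the ergodic theorem.
Also,
\begin{equation}\label{edge}
\Bigl|\int|\hat P_n(x)-P(x)|\,dP-\frac{D_n(x)}n\Bigr|\leq\frac{|x|}n.
\end{equation}
We first show that an oracle solves \(C\) if and only if it computes a rate.

Given a solution \(g\), let \(l_n\) be the largest \(l\leq n\) with \(g(x,l)\leq n\), or \(1\) if there is none.
Then \(l_n\to\infty\) and \(D_n(x)/n\leq1/l_n\).
By (\ref{edge}) and Markov's inequality,
\[
r(n,k,x):=k\bigl(1/l_n+(|x|+1)/n\bigr)
\]
is a rate.
Conversely, given a rate \(r\), find \(N\) with \(r(N,4l,x)+|x|/N\leq1/(4l)\).
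Then \(D_N(x)/N\leq1/(2l)\) by (\ref{rate}) and (\ref{edge}).
By stationarity \(D_n(x)\) is subadditive in \(n\), and \(D_n(x)\leq n\).
Hence \(D_n(x)/n\leq D_N(x)/N+N/n\), and so \(2lN\in C_{x,l}\).
An oracle that computes \(P\) also solves \(C\), since it can search directly for \(N\) with \(D_N(x)/N<1/(2l)\).

If \(P\) is simulable, every estimating oracle computes \(P\) and therefore a rate.
If \(P\) has a computable rate, every oracle computes one.
In the remaining case \(C\) is not easy, for otherwise the largest term of the list for \(\delta=1/3\) would give a computable solution.
Lemma~\ref{lem-main} then gives an oracle that estimates \(P\) and computes no rate.
\qed

Proof of Theorem~\ref{th-3})
If \(P\) is not simulable, apply Lemma~\ref{lem-main} with \(P_j=P\) and \(\T=\emptyset\).
Suppose that \(P\) is simulable and that \(G'\leT G\oplus\omega\) almost surely.
There are countably many machines, so one of them performs the reduction with positive probability.
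Lemma~\ref{lem-vote}(i) gives \(G'\leT G\), which is impossible.
\qed

\begin{remark}\label{rem-hyp}
A set \(B\) is hyperarithmetic if and only if, for some \(h\in\Nb^\Nb\), every \(g\geq h\) computes \(B\) \cite{jockusch,solovay}.
It follows that \(B\) is computed by all rates of some ergodic process if and only if \(B\) is hyperarithmetic.
For one direction, the solutions of the task \(C\) above are exactly the upper bounds of its least solution.
For the other, let \(h\) be given.
Take \(W=\Nb\) in Section~\ref{sec-example}, so that \(\ell=4/3\) and \(P(1)=3/4\).
Enumerate the numbers one at a time, and so late that the run of zeros added for \(n\) has length at least \(2h(n)\).
For \(N\leq h(n)\) we get \(P(0^N)\geq4^{-n}/(2\ell)\), and hence
\[
D_N(1)/N\geq\tfrac34\cdot\tfrac38\cdot4^{-n}>4^{-(n+1)}.
\]
So every element of \(C_{1,4^{n+1}}\) exceeds \(h(n)\), and every rate computes an upper bound of \(h\).
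\end{remark}

\section{Proof of Theorem~\ref{th-4}}
Let \(F\) be a family of estimators such that every zero-entropy ergodic process is estimated by some member.
Each \(f\in F\) is partial computable relative to its graph \(A_f\).
Let \(g:[0,1]\to[0,1]\) be of Baire class one.
Fix an oracle \(Y\) that lists rational polynomials converging pointwise to \(g\).

Let \(u\in[0,1]\) be nondyadic, and identify it with its binary expansion.
The set \(W:=(Y\oplus u)'\) computes \(g(u)\), because \(g(u)\) is the limit of a \((Y\oplus u)\)-computable sequence.
It also has an enumeration \(Z\leT Y\oplus u\).
Some \(f\in F\) estimates the process built from \(W\) and \(Z\) in Section~\ref{sec-example}.
By (\ref{lower}), some machine \(\Phi_e\) computes \(g(u)\) from \(A_f\oplus Y\oplus u\).

Each approximation returned by this machine depends on finitely many digits of \(u\).
Therefore the restriction of \(g\) to the nondyadic points that share a pair \((f,e)\) is continuous.
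These sets and the dyadic singletons cover \([0,1]\).
Hence \(\dec\leq|F|+\aleph_0\), and since \(\dec\) is uncountable, \(\dec\leq|F|\).

For the second statement, list the pairs in \(S\times\Nb\) as \((x_i,k_i)\), \(i\in\Nb\).
For \(g\in\Nb^\Nb\), let \(f_g\) answer the \(i\)th question by reading \(g(i)\) symbols and returning \(\hat P_{g(i)}(x_i)\).
Given an ergodic \(P\), choose \(h(i)\) so that
\[
\forall n\geq h(i)\quad P(|\hat P_n(x_i)-P(x_i)|\geq1/k_i)\leq2^{-(i+1)}.
\]
If \(g\geq h\), then \(f_g\) has success probability at least \(1/2\) for \(P\).
It suffices to let \(g\) range over a family of size \(\mathfrak d\) that contains an upper bound of every function.
\qed

\end{document}
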